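# Design of Distributed $H_\infty$ Controllers for Discrete-Time Systems Via the Largest Convex Extension of the Bounded Real Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended linear matrix inequalities (LMIs) and their clique-wise refinement design sparse gains $K=ZG^{-1}$ through convex conditions on $G$, $AG+BZ$ and $CG+DZ$. This study asks how far such conditions can be enlarged. We consider all open convex conditions on these three matrices that guarantee an $H_\infty$ bound and accept the classical bounded real lemma, at least for Lyapunov matrices that are diagonal up to one $2\times2$ block. We show that a largest such condition exists and give it in closed form. For a scalar disturbance and a scalar output, it is one LMI of order $4n$. For other channel dimensions it has no finite LMI description in general, but explicit LMIs approach its optimal level within plant-independent factors that tend to one. On every non-complete graph, there are plants for which it improves both the certified bound and the actual closed-loop norm of the extended and clique-wise designs by an arbitrarily large factor.

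## I. INTRODUCTION

In a networked system, each actuator can use only the states of neighboring subsystems. The feedback gain must therefore be sparse, and this destroys the convexity of the usual LMI synthesis.

The standard remedy is to write $K=ZG^{-1}$ and restrict $Z$ and $G$. In the simplest version, $G$ is a block-diagonal Lyapunov matrix. Extended LMIs [2], [3] separate $G$ from the Lyapunov matrix, and a scalar parameter can be added at the cost of a line search [4]. Sparsity invariance and related criteria [5], [6] enlarge the pattern allowed for $G$, and Lee [7] recently identified the largest linear slack structure through a given reference matrix. Fushimi, Watanabe and Sakurama [1] combined the extended LMI with the clique-wise decomposition of [8] and obtained a convex solution set containing those of both methods. Apart from the line search, these improvements change the structure of the variables and keep the underlying inequality.

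In this paper, we ask whether the inequality itself can be enlarged without losing convexity, and whether this process has an end. Both answers are positive. Without feedthrough, the end is the condition

$$\operatorname{Re}x^*Gx>|x^*(AG+BZ)x|+\gamma^{-1}\|B_w^\top x\|\,\|(CG+DZ)x\|\qquad\forall x\in\mathbb C^n\setminus\{0\}.$$

The contributions are as follows.

1. This condition, with a correction for feedthrough, contains every convex extension of the bounded real lemma in the sense of Definition 1 (Theorem 1). That definition excludes conditions tailored to a particular $(A,B,C,D)$, and it requires one full $2\times2$ Lyapunov block.
2. It is an exact LMI for a scalar performance channel (Theorem 2). For any channel, explicit LMIs approximate it with a ratio that is independent of the plant and the graph (Theorem 3). For each non-scalar channel size and $n\ge15$, an exact LMI is impossible for some $B_w$ (Theorem 4).
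3. On every non-complete graph, its worst-case advantage over the clique-wise LMI of [1], and over the extended LMI with the largest slack algebra, is unbounded (Theorem 5). A second example gives an unbounded advantage over the line search.

The closest optimality result known to us is that of Friedland and Tadmor [9]: the numerical radius defines a maximal isometrically invariant stable set of complex matrices. It involves neither performance nor real structured variables. Convex conditions in which a real part dominates a modulus are familiar from rank-one robust synthesis [10]. At each frequency, our condition has the form of Duffin's overdamping condition [11]. Other borrowed ideas are credited where they are used.

Section II states the problem and Section III collects preliminary lemmas. Section IV gives the largest convex extension, Section V turns it into LMIs, and Section VI presents analytical examples.

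*Notations:* $X^*$ is the conjugate transpose, $\operatorname{He}X=X+X^*$, and $\mathbb T$ is the unit circle. Norms are Euclidean or spectral. All system matrices and decision variables are real, while test vectors are complex. Blocks determined by symmetry are written $\ast$. A spectrahedral shadow is a linear image of the solution set of a finite LMI.

## II. PROBLEM STATEMENT

Consider $N$ subsystems with total state dimension $n\ge2$,

$$x(k+1)=Ax(k)+Bu(k)+B_ww(k),\qquad y(k)=Cx(k)+Du(k)+D_ww(k),\tag{1}$$

where $w\in\mathbb R^{m_w}$, $y\in\mathbb R^l$ and $B_w\neq O$. As in [1], each subsystem has as many inputs as states. The level $\gamma$ always satisfies $\gamma>\|D_w\|$, which is necessary for an $H_\infty$ norm below $\gamma$.

Let $\mathcal N_i$ consist of node $i$ and its neighbors in an undirected graph $\mathcal G$. Define the sets of block matrices

$$\mathcal S=\{K:K_{ij}=O\text{ if }j\notin\mathcal N_i\},\qquad \mathcal A=\{G:G_{ij}=O\text{ if }\mathcal N_i\not\subset\mathcal N_j\}.$$

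The set $\mathcal A\subset\mathcal S$ is an algebra containing the block-diagonal matrices, and it is the largest set with $\mathcal S\mathcal A\subset\mathcal S$; see [5], [7]. Hence $K=ZG^{-1}\in\mathcal S$ for $Z\in\mathcal S$ and nonsingular $G\in\mathcal A$. With $u=Kx$, $Y=AG+BZ$ and $V=CG+DZ$, the closed-loop transfer matrix is

$$T(\lambda)=V(\lambda G-Y)^{-1}B_w+D_w .$$

We call a triple $(G,Y,V)$ *valid* if $G$ is nonsingular, $YG^{-1}$ is Schur and $\|T\|_\infty<\gamma$. A convex set $\mathcal C$ of valid triples gives a convex design method with solution set

$$\mathcal K(\mathcal C)=\{ZG^{-1}:Z\in\mathcal S,\ G\in\mathcal A,\ (G,AG+BZ,CG+DZ)\in\mathcal C\}.$$

The extended LMI [3] corresponds to the set $\mathcal C^\gamma_{\rm ext}$ of triples for which some symmetric $Q$ satisfies

$$\begin{bmatrix}-Q&\ast&\ast&\ast\\ Y^\top&Q-G-G^\top&\ast&\ast\\ B_w^\top&O&-\gamma I&\ast\\ O&V&D_w&-\gamma I\end{bmatrix}\prec O.\tag{2}$$

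We call $(Q,Y,V)$ *classical* if (2) holds with $G=Q$. This is the classical bounded real lemma.

Let $\mathcal D$ be the space of symmetric matrices that are diagonal except for one fixed pair of off-diagonal entries. The pair may be any pair.

**Definition 1.** A set $\mathcal C$ of valid triples is a *convex extension* at level $\gamma$ if

- it is convex and open in $\mathcal L\times\mathbb R^{n\times n}\times\mathbb R^{l\times n}$ for some subspace $\mathcal L\supset\mathcal D$, and
- it contains every classical triple $(Q,Y,V)$ with $Q\in\mathcal D$.

The set $\mathcal C$ may involve any number of auxiliary variables, and it may depend arbitrarily on $B_w$, $D_w$, $\gamma$ and $\mathcal G$. It need not be given by LMIs. The set $\mathcal C^\gamma_{\rm ext}$ is an example. So is its restriction to $G\in\mathcal A$, whenever some subsystem has at least two states or two nodes have the same $\mathcal N_i$.

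**Problem 1.** Decide whether a largest convex extension exists. If it does, describe it by LMIs and compare it with the existing methods.

## III. PRELIMINARIES

We first remove the feedthrough by the usual loop shifting. Let $\Delta_w=\gamma^2I-D_w^\top D_w$, $\Delta_y=\gamma^2I-D_wD_w^\top$, and

$$\hat B=\gamma^{1/2}B_w\Delta_w^{-1/2},\qquad \hat V=\gamma^{1/2}\Delta_y^{-1/2}V,\qquad \hat Y=Y+B_w\Delta_w^{-1}D_w^\top V.\tag{3}$$

For fixed $\gamma$, the map $(Y,V)\mapsto(\hat Y,\hat V)$ is a linear bijection.

**Lemma 1.** Inequality (2) is equivalent to

$$\begin{bmatrix}G+G^\top-Q-\hat V^\top\hat V&\ast\\-\hat Y&Q-\hat B\hat B^\top\end{bmatrix}\succ O.\tag{4}$$

A triple is valid if and only if $G$ is nonsingular, $\hat YG^{-1}$ is Schur and $\|\hat V(\lambda G-\hat Y)^{-1}\hat B\|_\infty<1$.

*Proof.* The first claim is the Schur complement with respect to the last two block rows of (2). By the bounded real lemma, a triple with nonsingular $G$ is valid if and only if $(Q,YG^{-1}Q,VG^{-1}Q)$ is classical for some $Q$. By the first claim, this is the bounded real inequality at level one for $(\hat YG^{-1},\hat B,\hat VG^{-1},O)$. ∎

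The next lemma is the strict Kalman–Yakubovich–Popov lemma for a unit delay. It goes back to Ando.

**Lemma 2 ([12], [13]).** For real square matrices $\mathbf G,\mathbf Y$, we have $\operatorname{He}(\mathbf G-z\mathbf Y)\succ O$ for all $z\in\mathbb T$ if and only if some real symmetric $\mathbf Q$ satisfies

$$\begin{bmatrix}\mathbf G+\mathbf G^\top-\mathbf Q&\ast\\-\mathbf Y&\mathbf Q\end{bmatrix}\succ O.\tag{5}$$

Put $M(z)=\operatorname{He}(G-z\hat Y)$. Applying Lemma 2 to (4), with $\mathbf Q=Q-\hat B\hat B^\top$, gives

$$(G,Y,V)\in\mathcal C^\gamma_{\rm ext}\iff M(z)\succ\hat B\hat B^\top+\hat V^\top\hat V\quad\forall z\in\mathbb T.\tag{6}$$

We also need the complex form of Petersen's lemma.

**Lemma 3 ([14]).** A Hermitian matrix $M$ satisfies $x^*Mx>2\|\hat B^\top x\|\|\hat Vx\|$ for all $x\ne0$ if and only if $M\succ s\hat B\hat B^\top+s^{-1}\hat V^\top\hat V$ for some $s>0$.

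*Proof.* Sufficiency is the arithmetic–geometric mean inequality. Conversely, the form $x^*Mx-2\operatorname{Re}u^*\hat Vx$ is positive at every $(x,u)\neq0$ with $\|u\|^2=\|\hat B^\top x\|^2$. By Finsler's lemma for Hermitian forms, adding $s(\|u\|^2-\|\hat B^\top x\|^2)$ for a suitable real $s$ makes it positive definite. Setting $x=0$ gives $s>0$, and minimizing over $u$ gives the claim. ∎

Finally, let $\mathcal K^\gamma_{\mathcal S,\rm ext}$ be the solution set of the clique-wise LMI of [1, Thm. 2]. By that theorem, it contains every gain certified by (2) with block-diagonal $G$.

**Lemma 4.** For every choice of cliques that covers the nodes and edges of $\mathcal G$, we have $\mathcal K^\gamma_{\mathcal S,\rm ext}\subset\mathcal K(\mathcal C^\gamma_{\rm ext})$.

*Proof.* See Appendix A. ∎

## IV. MAIN RESULT

For $\kappa\ge1$, consider the inequality

$$\operatorname{Re}x^*Gx>|x^*\hat Yx|+\kappa\|\hat B^\top x\|\,\|\hat Vx\|\qquad\forall x\in\mathbb C^n\setminus\{0\}.\tag{7}$$

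Let $\mathcal C_\star^\gamma$ be the set of triples that satisfy (7) with $\kappa=1$. The key step is to show that a triple which violates this inequality cannot even be averaged with the classical triples.

**Lemma 5.** Suppose that $\operatorname{Re}x^*G_1x<|x^*\hat Y_1x|+\|\hat B^\top x\|\|\hat V_1x\|$ for some $x\in\mathbb C^n$. Then there is a classical triple $(Q,Y_0,V_0)$ with $Q\in\mathcal D$ whose midpoint with $(G_1,Y_1,V_1)$ is not valid.

*Proof.* By Lemma 1 we may work in the variables (3). We drop the hats on $Y$ and $V$, and we number the coordinates so that the free pair of $\mathcal D$ is $(1,2)$.

*Step 1: normalization.* Choose $z\in\mathbb T$ with

$$\operatorname{Re}x^*(G_1-zY_1)x<\|\hat B^\top x\|\|V_1x\|.$$

This condition is open in $(x,z)$. We may therefore assume $z^2\ne1$, $\operatorname{Im}(\bar x_1x_2)\neq0$ and $\hat B^\top x\ne0$. Scale $x$ so that $b=\hat B^\top x$ is a unit vector, and write $V_1x=\nu c$ with $\nu\ge0$ and $\|c\|=1$. The vector

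$$\eta=(1+\nu)\hat Bb-(G_1-zY_1)x$$

then satisfies $\operatorname{Re}x^*\eta>1$.

We use two consequences of $\operatorname{Im}(\bar x_1x_2)\ne0$.

- (a) A real matrix can map $x$ to any prescribed complex vector, since $\operatorname{Re}x$ and $\operatorname{Im}x$ are independent.
- (b) As $Q$ ranges over the positive definite matrices in $\mathcal D$, the number $x^\top Qx$ takes every complex value.

To see (b), write $(x_1,x_2)^\top=J(1,\mathrm i)^\top$ with $J$ real and nonsingular. The block $J^{-\top}\Sigma J^{-1}$ contributes $\Sigma_{11}-\Sigma_{22}+2\mathrm i\Sigma_{12}$ to $x^\top Qx$, and this takes every value with $\Sigma\succ O$.

By (a), choose a real $V_0$ with $V_0x=c$. We will construct a classical triple $(Q,Y_0,V_0)$ with $(Q-zY_0)x=\eta$. Put $k=(x,\bar zx)\in\mathbb C^{2n}$.

*Step 2: interpolation.* By (b), choose $Q_a\in\mathcal D$ with

$$(1-\bar z^2)\,x^\top Q_ax=c^\top c+\bar z^2b^\top b-2\bar z^2x^\top\eta.$$

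By (a), choose a real $Y_a$ with $Y_ax=\bar z(Q_ax-\eta)$. Let

$$\Lambda_a=\begin{bmatrix}Q_a-V_0^\top V_0&\ast\\-Y_a&Q_a-\hat B\hat B^\top\end{bmatrix}.$$

Substitution gives

$$k^*\Lambda_ak=2\operatorname{Re}x^*\eta-2>0,$$
$$k^\top\Lambda_ak=(1-\bar z^2)x^\top Q_ax+2\bar z^2x^\top\eta-c^\top c-\bar z^2b^\top b=0.$$

Since $\Lambda_a$ is real, it is positive definite on $\operatorname{span}\{k,\bar k\}$.

*Step 3: a direction that preserves the interpolation.* By (b) and scaling, choose $Q_b\in\mathcal D$ with $Q_b\succ O$, $x^\top Q_bx=0$ and $x^*Q_bx=1$. Then $f=Q_b^{1/2}x$ and $\bar f$ are orthonormal. The real matrix $\Omega=\bar zff^*+z\bar ff^\top$ is isometric on $\operatorname{span}\{f,\bar f\}$ and vanishes on its orthogonal complement. Let

$$Y_b=Q_b^{1/2}\Omega Q_b^{1/2},\qquad \Lambda_b=\begin{bmatrix}Q_b&\ast\\-Y_b&Q_b\end{bmatrix}.$$

Then $(Q_b-zY_b)x=0$. The quadratic form of $\Lambda_b$ at $(Q_b^{-1/2}u,Q_b^{-1/2}v)$ equals

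$$\|v-\Omega u\|^2+\|u\|^2-\|\Omega u\|^2.$$

Hence $\Lambda_b\succeq O$, with kernel $\operatorname{span}\{k,\bar k\}$.

*Step 4: conclusion.* By Finsler's lemma, $\Lambda_a+t\Lambda_b\succ O$ for large $t$. Put $Q=Q_a+tQ_b$ and $Y_0=Y_a+tY_b$. By (4), the triple $(Q,Y_0,V_0)$ is classical, and $(Q-zY_0)x=\eta$.

Its midpoint $(G,Y,V)$ with $(G_1,Y_1,V_1)$ satisfies

$$(G-zY)x=\hat Bw,\qquad w=\tfrac{1+\nu}2\,b,\qquad \|Vx\|=\tfrac{1+\nu}2=\|w\|>0.$$

Thus either $G-zY$ is singular or $\|V(G-zY)^{-1}\hat B\|\ge1$. In both cases the midpoint is not valid, by Lemma 1. ∎

The following theorem answers the first part of Problem 1.

**Theorem 1.** The set $\mathcal C_\star^\gamma$ is a convex extension, and it contains every convex extension at level $\gamma$. In particular, on every graph,

$$\mathcal K^\gamma_{\mathcal S,\rm ext}\subset\mathcal K(\mathcal C^\gamma_{\rm ext})\subset\mathcal K(\mathcal C^\gamma_\star).$$

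*Proof.* For each $x$, the left side of (7) is linear in the triple and the right side is convex. So $\mathcal C_\star^\gamma$ is convex. It is open by compactness of the unit sphere. Condition (7) can be rewritten as

$$x^*M(z)x>2\kappa\|\hat B^\top x\|\|\hat Vx\|\qquad\forall x\neq0,\ z\in\mathbb T.\tag{8}$$

Hence (6) gives $\mathcal C^\gamma_{\rm ext}\subset\mathcal C^\gamma_\star$, and all classical triples belong to $\mathcal C_\star^\gamma$.

Next, we prove validity. By (7), $G-z\hat Y$ is nonsingular for $|z|\le1$. So $G$ is nonsingular and $\hat YG^{-1}$ is Schur. If $z\in\mathbb T$ and $x=(G-z\hat Y)^{-1}\hat Bw\ne0$, then

$$\|\hat B^\top x\|\|\hat Vx\|<\operatorname{Re}x^*(G-z\hat Y)x=\operatorname{Re}x^*\hat Bw\le\|\hat B^\top x\|\|w\|.$$

Thus $\|\hat Vx\|<\|w\|$, and the triple is valid by Lemma 1.

Lastly, let $\mathcal C$ be a convex extension and let $(G,Y,V)\in\mathcal C$. By openness, $(G-\varepsilon I,Y,V)\in\mathcal C$ for some $\varepsilon>0$. All midpoints of this triple with classical triples having $Q\in\mathcal D$ lie in $\mathcal C$, so they are valid. By Lemma 5, $(G-\varepsilon I,Y,V)$ satisfies the non-strict form of (7) with $\kappa=1$. Hence $(G,Y,V)\in\mathcal C_\star^\gamma$.

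The first inclusion of solution sets is Lemma 4. ∎

**Remark 1.** By Lemma 3, a triple belongs to $\mathcal C_\star^\gamma$ if and only if each $z\in\mathbb T$ admits a scalar $s(z)$ with

$$\begin{bmatrix}M(z)-s(z)\hat B\hat B^\top&\ast\\ \hat V&s(z)I\end{bmatrix}\succ O.$$

The extended LMI is the case $s\equiv1$. Thus a frequency-dependent scaling of the performance channel enters linearly, and Theorem 1 says that nothing else can be added.

**Remark 2.** Suppose that all subsystems are scalar and all $\mathcal N_i$ are distinct. Then $\mathcal A$ contains no full $2\times2$ principal block. Theorem 1 still covers every convex extension that is formulated for a general slack and afterwards restricted to $G\in\mathcal A$. We do not claim optimality against conditions that are valid only for $G\in\mathcal A$ on such a graph.

## V. APPLICATION TO LMI SYNTHESIS

In this section, $\mathbf G$ and $\mathbf Y$ are linear in $(G,Y,V)$ for fixed $\gamma$. Therefore (5) is an LMI in $G\in\mathcal A$, $Z\in\mathcal S$ and $\mathbf Q$, and the gain is $K=ZG^{-1}$.

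For a scalar channel, the scaling $s(z)$ can be eliminated exactly. We use the doubling known from the theory of Hermitian–symmetric inequalities [15].

**Theorem 2.** Let $m_w=l=1$. Then $(G,Y,V)\in\mathcal C_\star^\gamma$ if and only if the LMI (5), of order $4n$, is feasible with

$$\mathbf G=\begin{bmatrix}G&-\hat B\hat V\\-\hat B\hat V&G\end{bmatrix},\qquad \mathbf Y=\begin{bmatrix}\hat Y&O\\O&\hat Y^\top\end{bmatrix}.$$

*Proof.* Write $M=M(z)$ and $H=\operatorname{He}(\hat B\hat V)$. Then

$$\operatorname{He}(\mathbf G-z\mathbf Y)=\begin{bmatrix}M&-H\\-H&\bar M\end{bmatrix}.$$

With $u=(x+y)/\sqrt2$ and $v=(x-y)/\sqrt2$, its quadratic form at $(x,\bar y)$ equals

$$(u^*Mu-\operatorname{Re}u^\top Hu)+(v^*Mv+\operatorname{Re}v^\top Hv).$$

Rotating the phases of $u$ and $v$ shows that this form is positive definite if and only if $u^*Mu>|u^\top Hu|$ for all $u\ne0$. The channel is scalar, so $|u^\top Hu|=2|\hat B^\top u||\hat Vu|$. The claim follows from (8) and Lemma 2. ∎

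For a general channel, we use one fixed contraction $\Gamma$ that imitates every rank-one contraction. The idea is adapted from coherent state exchange [16].

Let $\mathcal H_k$ be the Euclidean space with orthonormal basis $e_{\alpha,\beta}$, indexed by multi-indices $\alpha\in\mathbb Z_{\ge0}^{m_w}$ and $\beta\in\mathbb Z_{\ge0}^{l}$ with $|\alpha|+|\beta|=k$. Fix $L\ge1$ and put

$$\phi_L=\frac{\pi}{L+2},\qquad d_L=\dim\mathcal H_L=\binom{L+m_w+l-1}{L}.$$

Define $P_w:\mathcal H_{L+1}\to\mathbb R^{m_w}\otimes\mathcal H_L$ and $P_y:\mathcal H_{L+1}\to\mathbb R^{l}\otimes\mathcal H_L$ by

$$P_we_{\alpha,\beta}=\sum_{i:\alpha_i>0}\sqrt{\tfrac{\alpha_i}{|\alpha|}}\;e_i\otimes e_{\alpha-e_i,\beta},\qquad P_ye_{\alpha,\beta}=\sum_{j:\beta_j>0}\sqrt{\tfrac{\beta_j}{|\beta|}}\;e_j\otimes e_{\alpha,\beta-e_j}.$$

The matrices $P_w^\top P_w$ and $P_y^\top P_y$ are the projections onto the basis vectors with $\alpha\ne0$ and $\beta\ne0$, respectively. Hence $\Gamma=P_wP_y^\top$ satisfies $\|\Gamma\|\le1$.

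**Theorem 3.** Let $\mathcal C_L^\gamma$ be the set of triples for which the LMI (5), of order $2nd_L$, is feasible with

$$\mathbf G=G\otimes I-\sec\phi_L\,(\hat B\otimes I)\Gamma(\hat V\otimes I),\qquad \mathbf Y=\hat Y\otimes I.$$

Let $\rho_L=\sec\phi_L$ if $D_w=O$, and $\rho_L=\sec\phi_L+\tan\phi_L$ otherwise. Then

$$\mathcal C_L^\gamma\subset\mathcal C_\star^\gamma\subset\mathcal C_L^{\rho_L\gamma},\qquad \bigcup_{L\ge1}\mathcal C_L^\gamma=\mathcal C_\star^\gamma.$$

*Proof.* First, we prove $\mathcal C_L^\gamma\subset\mathcal C_\star^\gamma$. Given $x\neq0$, choose unit vectors $b,c$ with $\hat B^\top x=\|\hat B^\top x\|b$ and $\hat Vx=\|\hat Vx\|c$. The vectors

$$h^{p,q}=\sum_{|\alpha|=p,\ |\beta|=q}\sqrt{\frac{p!\,q!}{\alpha!\,\beta!}}\;b^\alpha c^\beta e_{\alpha,\beta}$$

are orthonormal, by the multinomial theorem. For $p+q=L$, comparing coefficients gives

$$P_wh^{p+1,q}=b\otimes h^{p,q},\qquad P_yh^{p,q+1}=c\otimes h^{p,q}.$$

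Therefore $P_w^\top(b\otimes h^{p,q})=h^{p+1,q}$ and $P_y^\top(c\otimes h^{p,q})=h^{p,q+1}$.

Let $h=\sum_{p=0}^L\sigma_ph^{p,L-p}$ be the unit vector with $\sigma_p$ proportional to $\sin((p+1)\phi_L)$. Then

$$(b\otimes h)^*\Gamma(c\otimes h)=\sum_{p=0}^{L-1}\sigma_p\sigma_{p+1}=\cos\phi_L .$$

By Lemma 2, $\operatorname{He}(\mathbf G-z\mathbf Y)\succ O$. Evaluating this form at $x\otimes h$ gives (8) with $\kappa=1$.

Next, suppose that (7) holds with $\kappa=\sec\phi_L$. By Lemma 3, each $z\in\mathbb T$ admits $s>0$ with $M(z)\succ\kappa(s\hat B\hat B^\top+s^{-1}\hat V^\top\hat V)$. Since $\|\Gamma\|\le1$,

$$M(z)\otimes I\succ\kappa\,(s\hat B\hat B^\top+s^{-1}\hat V^\top\hat V)\otimes I\succeq\kappa\operatorname{He}\big[(\hat B\otimes I)\Gamma(\hat V\otimes I)\big].$$

By Lemma 2, the triple belongs to $\mathcal C_L^\gamma$.

By compactness, every triple in $\mathcal C_\star^\gamma$ satisfies (7) for some $\kappa>1$. Since $\sec\phi_L\to1$, this proves the formula for the union. Lemma 6 in Appendix B shows that every such triple also satisfies (7) with $\kappa=\sec\phi_L$ at level $\rho_L\gamma$. This proves $\mathcal C_\star^\gamma\subset\mathcal C_L^{\rho_L\gamma}$. ∎

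For $D_w=O$, the ratios for $L=1,2,3$ are $2$, $\sqrt2$ and $\sqrt5-1$. In particular, one LMI of order $2n(m_w+l)$ is within a factor of two of every convex extension. A fixed $\mathcal C_L^\gamma$ is not claimed to contain $\mathcal C^\gamma_{\rm ext}$, so one may solve both LMIs and keep the better design.

The next theorem shows that approximation cannot be avoided.

**Theorem 4.** Let $m_w+l\ge3$, $n\ge15$, $D_w=O$ and $\gamma=1$. There is a matrix $B_w$ such that, for every graph, $\{(G,Y,V)\in\mathcal C_\star^\gamma:G\in\mathcal A\}$ is not a spectrahedral shadow.

*Proof.* See Appendix C. ∎

## VI. ANALYTICAL EXAMPLES

We now compare the methods on plants where explicit bounds are available. In both examples $D_w=O$, $0<\delta<1$, $r=1-\delta$, and we write $a=2\gamma\delta$.

**Theorem 5.** Let $\mathcal G$ be any non-complete graph and let $0<\delta\le1/10$. Let $\mathcal K^\gamma$ denote either $\mathcal K^\gamma_{\mathcal S,\rm ext}$ or $\mathcal K(\mathcal C_{\rm ext}^\gamma)$, and let $\gamma_0=\inf\{\gamma:\mathcal K^\gamma\ne\emptyset\}$. There is a plant with $m_w=l=1$ such that:

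1. $1/(3\delta)\le\gamma_0\le2/(5\delta)$.
2. Every $K\in\mathcal K^\gamma$ with $\gamma\le1.1\gamma_0$ has actual norm $\|T\|_\infty>1/(9\delta)$.
3. The LMI of Theorem 2 is feasible at $\gamma=1/(2\sqrt\delta)$.

*Proof.* Take one state coordinate from each of two non-adjacent subsystems. Denote their unit vectors by $e_1,e_2$, and put $e_\pm=(e_1\pm e_2)/\sqrt2$. Let

$$A=r(e_+e_+^\top-e_-e_-^\top),\qquad B=O,\qquad B_w=e_+,\qquad C=e_-^\top,$$

and let $D$ select one input of the first subsystem. The control thus acts through the output.

For $K\in\mathcal S$ we have $DKe_2=0$. The numbers $c_\pm=(C+DK)e_\pm$ therefore satisfy $c_--c_+=1$. Also $T(\lambda)=c_+/(\lambda-r)$, so $\|T\|_\infty=|c_+|/\delta$.

*Lower bounds.* Let $K=ZG^{-1}\in\mathcal K(\mathcal C_{\rm ext}^\gamma)$. By Lemma 4, this covers both methods. Since $G^{-1}\in\mathcal S$, its $(1,2)$ and $(2,1)$ entries vanish. So $g=e_\pm^\top G^{-1}e_\pm$ is the same for both signs. Evaluating (6) at $x=G^{-1}e_\pm$ and $z=\pm1$ gives

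$$ag>g^2+c_+^2,\qquad ag>c_-^2 .$$

Hence $0<g<a$, $|c_+|<a/2$ and $|c_-|<a$. Together with $c_--c_+=1$, this yields

$$a>2/3,\qquad |c_+|>1-a.\tag{9}$$

*Upper bound.* Take $G=\sqrt3\,I$ and $a=4/5$. Choose $K$ with a single nonzero entry so that $(c_+,c_-)=(-1/3,2/3)$. Since $A$ is symmetric, (6) is affine in $\operatorname{Re}z$, and it suffices to check $z=\pm1$.

On the orthogonal complement of $e_\pm$ the inequality is trivial. In the basis $e_\pm$, up to exchanging the two basis vectors, it reads

$$\frac{4\sqrt3}5\begin{bmatrix}1&0\\0&(1+r)/\delta\end{bmatrix}\succ\frac13\begin{bmatrix}4&-2\\-2&4\end{bmatrix}.$$

The difference has diagonal entries larger than $0.05$ and $24$, and off-diagonal entries $2/3$. So the inequality holds. As $G$ is block-diagonal, both methods certify $\gamma=2/(5\delta)$.

With (9), this proves 1). If $\gamma\le1.1\gamma_0$, then $a\le0.88$ and $|c_+|>0.12$, which proves 2).

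*The new condition.* Take $K=O$ and $G=I$, and put $p=|e_+^\top x|$ and $q=|e_-^\top x|$. At $\gamma=1/(2\sqrt\delta)$, the right side of (7) with $\kappa=1$ is

$$r|p^2-q^2|+2\sqrt\delta\,pq\le\sqrt{r^2+\delta}\,(p^2+q^2)<\|x\|^2,$$

by the Cauchy–Schwarz inequality and $r^2+\delta<1$. This proves 3). ∎

As $\delta\to0$, both the certified and the actual norms improve by a factor of order at least $\delta^{-1/2}$. The bounds (9) use only $G^{-1}\in\mathcal S$, so no other slack with a sparse inverse can rescue (2).

The second example concerns the line search. For $\xi\in(-1,1)$, the conditions of the type in [4] require positive definiteness in $(u,v)$ of

$$2\operatorname{Re}\big[(u^*G-v^*Y)(u+\xi v)\big]-u^*Qu+v^*Qv-\gamma^{-1}\big(\|V(u+\xi v)\|^2+\|B_w^\top v\|^2\big).\tag{10}$$

The case $\xi=0$ is (4).

**Example 1.** Consider a ring of four scalar subsystems. Let $\Pi$ be the cyclic shift, with unit eigenvectors $\Pi f_\omega=\bar\omega f_\omega$ for $\omega^4=1$ and with $f_{\pm1}$ real. Let $A=r\Pi$, $B=O$, $D=O$ and $B_w=f_1+f_{-1}$. Let $C$ have two real orthonormal rows spanning $f_{\pm\mathrm i}$.

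Suppose that (10) is positive definite for some $\xi$ and some $G\in\mathcal S$. Put $g_\omega=f_\omega^*Gf_\omega$. Evaluating (10) at $(u,v)=(f_\omega,\bar\omega f_\omega)$ gives

$$a(1\pm\xi)g_{\pm1}>1,\qquad |g_{\pm\mathrm i}|<a/|1\mp\mathrm i\xi|\le a,$$

where we used $\|CGf_{\pm\mathrm i}\|\ge|g_{\pm\mathrm i}|$. Sparsity gives $g_1+g_{-1}-g_{\mathrm i}-g_{-\mathrm i}=\operatorname{tr}(G\Pi^2)=0$. Hence $2/a<2a$, so $\gamma>1/(2\delta)$ for every $\xi$.

Now take $G=I$, and put $p=|f_1^*x|^2+|f_{-1}^*x|^2$ and $q=|f_{\mathrm i}^*x|^2+|f_{-\mathrm i}^*x|^2$. At $\gamma=\delta^{-1/2}$, the right side of (7) with $\kappa=1$ is at most

$$r\sqrt{p^2+q^2}+\sqrt{2\delta pq}\le\sqrt{r^2+\delta}\,(p+q)<\|x\|^2.$$

By Theorem 3, the first LMI $\mathcal C_1^\gamma$ therefore certifies $\gamma=2\delta^{-1/2}$.

These comparisons concern one-shot designs. They do not cover iterations that update a reference matrix from a known gain, such as the one in [7].

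## VII. CONCLUSION

This study determined the largest convex extension, in the sense of Definition 1, of the discrete-time bounded real lemma. It is an exact LMI for scalar channels, and it has LMI approximations with plant-independent ratios for all channels. It can outperform the extended and clique-wise LMIs by an arbitrarily large factor. Optimality in the case left open in Remark 2, and the numerical behavior of the new LMIs on large networks, remain to be investigated.

## APPENDIX

### A. Proof of Lemma 4

We first recall the LMI of [1]. The matrix $E$ stacks the coordinate selections of the chosen cliques, so $E^\top E$ is diagonal and positive definite. Put $E^+=(E^\top E)^{-1}E^\top$ and $U=I-EE^+$.

The variables are $\tilde Q\succ O$, clique-wise block-diagonal matrices $\tilde G$ and $\tilde Z$, and scalars $\tau\in\mathbb R$ and $\eta>0$. There are two constraints.

- The first is (2) for the dilated data $(EAE^+,EBE^+,EB_w,CE^+,DE^+,D_w)$, with $\operatorname{blkdiag}(\tau U,\tau U,O,O)$ added to its left side.
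- The second is $\tilde G^\top U+U\tilde G\succeq\eta U$.

The gain is $K=E^+\tilde Z\tilde G^{-1}E$.

Since $UE=O$, the positive semidefinite matrix $\tilde G^\top U+U\tilde G$ has zero quadratic form on the range of $E$. It therefore annihilates that range, which gives $U\tilde GE=O$. Thus $\tilde GE=EG_0$ with $G_0=E^+\tilde GE$. The matrix $G_0$ is nonsingular because $\tilde G$ is nonsingular and $E$ has full column rank.

Reading $\tilde GE=EG_0$ clique by clique shows that $(G_0)_{ij}=O$ whenever some chosen clique contains $i$ but not $j$. If $h\in\mathcal N_i\setminus\mathcal N_j$, a clique containing $i$ and $h$ is such a clique. Hence $G_0\in\mathcal A$.

Now put

$$G=E^+\tilde GE^{+\top}=G_0(E^\top E)^{-1}\in\mathcal A,\qquad Z=E^+\tilde ZE^{+\top}\in\mathcal S,\qquad Q=E^+\tilde QE^{+\top}.$$

Multiply the first constraint by $\operatorname{blkdiag}(E^+,E^+,I,I)$ on the left and by its transpose on the right. Since $E^+U=O$ and $E^+E=I$, the result is (2) for $(G,AG+BZ,CG+DZ)$. Finally, $K=E^+\tilde ZEG_0^{-1}=ZG^{-1}$. ∎

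### B. Changing the level

**Lemma 6.** Let $\|D_w\|\le\mu\le\gamma<\gamma'$. Every triple in $\mathcal C_\star^\gamma$ satisfies (7) at level $\gamma'$ with

$$\kappa=\frac{\gamma'^2+\gamma\mu}{\gamma'(\gamma+\mu)}.$$

In Theorem 3, we take $\gamma'=\rho_L\gamma$, with $\mu=0$ if $D_w=O$ and $\mu=\gamma$ otherwise. Both choices give $\kappa=\sec\phi_L$.

*Proof.* Fix $x\ne0$ and put $v=Vx$. For $w\in\mathbb C^{m_w}$, define

$$p_\gamma(w)=\|\Delta_w^{1/2}(w-\Delta_w^{-1}D_w^\top v)\|,\qquad q_\gamma=\gamma\|\Delta_y^{-1/2}v\|.$$

Completing the square gives

$$\gamma^2\|w\|^2-\|v+D_ww\|^2=p_\gamma(w)^2-q_\gamma^2.\tag{11}$$

At any level, the right side of (7) is the maximum of $|x^*(Yx+B_ww)|$ over the ellipsoid $p_\gamma(w)\le\kappa q_\gamma$. It therefore suffices to show that $p_\gamma(w)>q_\gamma$ implies $p_{\gamma'}(w)>\kappa q_{\gamma'}$.

If $p_\gamma(w)>q_\gamma$, then $\|v+D_ww\|<\gamma\|w\|$ by (11). So $\|v\|\le(\gamma+\mu)\|w\|$, and

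$$q_{\gamma'}^2\le\frac{\gamma'^2(\gamma+\mu)^2}{\gamma'^2-\mu^2}\|w\|^2.$$

Using (11) at level $\gamma'$, we obtain

$$p_{\gamma'}(w)^2-q_{\gamma'}^2>(\gamma'^2-\gamma^2)\|w\|^2\ge\frac{(\gamma'^2-\gamma^2)(\gamma'^2-\mu^2)}{\gamma'^2(\gamma+\mu)^2}\,q_{\gamma'}^2=(\kappa^2-1)q_{\gamma'}^2.\qquad∎$$

### C. Proof of Theorem 4

Spectrahedral shadows are preserved by linear images and preimages, finite intersections, duality and closure [19]. We use the following result, which is the dual form of [18, Thm. 3] and builds on [17].

> Let a finite set of exponents be downward closed. If it supports a nonnegative real polynomial that is not a sum of squares, then the cone of all nonnegative polynomials supported on it is not a spectrahedral shadow.

Motzkin's polynomial $\tau^4\sigma^2+\tau^2\sigma^4-3\tau^2\sigma^2+1$ is nonnegative and not a sum of squares. Hence the cone $\mathcal P$ of nonnegative polynomials on $\mathbb R^2$ of degree at most four in each variable is not a spectrahedral shadow. We will obtain $\mathcal P$ from the set in Theorem 4 by the operations above.

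Write $x=(x^0,\dots,x^4,x')$ with $x^k\in\mathbb C^3$, and write $x^0=(u,v)\in\mathbb C\times\mathbb C^2$. Since $m_w+l\ge3$, there are coordinate selections $B_w^\top$ and $V_0$, padded with zeros, such that $\|B_w^\top x\|\|V_0x\|=|u|\|v\|$.

For real symmetric $3\times3$ matrices $S=(S_0,\dots,S_4)$ and $t>0$, let

$$\Phi(x,z)=\operatorname{Re}\sum_{k=0}^4z\,(x^1)^*S_kx^k+t\Big[(|u|-\|v\|)^2+\sum_{k=1}^4\|x^k-zx^{k-1}\|^2+\|x'\|^2\Big].$$

Expanding the squares for $z\in\mathbb T$ gives

$$\Phi=\operatorname{Re}x^*(G-zY)x-\|B_w^\top x\|\|Vx\|,$$

where $G$ is diagonal, $V=2tV_0$, and the real triple $(G,Y,V)$ is linear in $(S,t)$. By (8), this triple belongs to $\mathcal C^1_\star$ if and only if $\Phi>0$ for all $x\neq0$ and $z\in\mathbb T$.

Suppose that the set in Theorem 4 is a spectrahedral shadow. Then so is the set $\mathcal R$ of all $S$ for which some $t>0$ makes $\Phi$ positive. By compactness, $S\in\mathcal R$ if and only if the first term of $\Phi$ is positive wherever $x\ne0$ and the bracket vanishes. There $x^k=z^kx^0$, so with $z=e^{\mathrm i\theta}$ and $J=\operatorname{diag}(1,-1,-1)$ the condition reads

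$$\zeta^*\Big(\sum_{k=0}^4S_k\cos k\theta\Big)\zeta>0\qquad\text{for all }\theta\text{ and all }\zeta\ne0\text{ with }\zeta^*J\zeta=0.\tag{12}$$

It suffices to test real $\zeta$ in (12). Indeed, after a phase rotation we have $\operatorname{Re}\zeta^\top J\zeta=0$. Then both $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are null vectors of $J$, and the form in (12) is the sum of its values at these two vectors.

Up to scaling and one limit point, the real null vectors are $\zeta(\sigma)=(1+\sigma^2,1-\sigma^2,2\sigma)^\top$. With the Chebyshev polynomials $T_k$, put

$$p_S(\tau,\sigma)=\sum_{k=0}^4T_k(\tau)\,\zeta(\sigma)^\top S_k\zeta(\sigma).$$

The linear map $S\mapsto p_S$ is onto the polynomials of degree at most four in each variable. Adding $\varepsilon I$ to $S_0$ shows that the closure of $\mathcal R$ consists of all $S$ with $p_S\ge0$ on $[-1,1]\times\mathbb R$. So the polynomials of these degrees that are nonnegative on this strip form a spectrahedral shadow.

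Finally, $p\in\mathcal P$ if and only if both $p(\tau,\sigma)$ and $\tau^4p(1/\tau,\sigma)$ are nonnegative on the strip. Thus $\mathcal P$ is a spectrahedral shadow, which is a contradiction. ∎
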